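# The Worst-Case Convergence Time of Combinations of LMS Filters with Coefficients Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Combinations of adaptive filters are usually designed to match their best component. With negative weights, however, they can extrapolate, and coefficients feedback lets these extrapolations compound. We determine how much this can speed up convergence. For i.i.d. Gaussian regressors of length $M$ and eigenvalue spread $\kappa\le M$, the best LMS filter needs, in the worst case, on the order of $M\kappa$ iterations to reduce its mean-square deviation by 10 dB. We show that the best combination of $N\ge2$ stable LMS filters with $K-1$ feedbacks needs
$$\Theta\!\left(\frac{M\kappa}{K\min\{N,\log\kappa\}}\right)$$
iterations. This holds for noiseless data, arbitrary real weights fixed in advance, large $\kappa$, and $K\le\kappa^{1/2-\epsilon}$, with constants depending only on $\epsilon$. The lower bound also holds with measurement noise and, for sufficiently long filters, for every supervisor with bounded weights, however it uses the data.

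## I. Introduction

The LMS filter converges slowly when its input is correlated. For regressors of length $M$ and eigenvalue spread $\kappa$, even the best step size may need on the order of $M\kappa$ iterations to reduce the error by a fixed factor [1]. Combinations of adaptive filters spare the designer from choosing this step size. Several filters run in parallel and a supervisor mixes them with convex or affine weights [2]–[4].

Chamon and Lopes [5], following [6], studied a topology in which the mixed coefficient vector is periodically copied into every component. This *coefficients feedback* addresses the convergence stagnation of independent filters and includes variable step size schemes as a special case. Their benchmark is still a well-tuned LMS filter. Yet affine weights can extrapolate past all the components, and feedback restarts the filters from the extrapolated point. How far beyond the benchmark can this topology go? And does feedback achieve anything that a larger pool of independent filters cannot?

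Related mechanisms are known in optimization. Runs with different step sizes have been extrapolated to reduce steady-state bias [7]. Without gradient noise, extrapolating decaying exponentials is governed by Newman's inequality [8]. Chebyshev step sizes accelerate deterministic iterations and can be ordered so as to tolerate additive perturbations [9], [10]. They have also been applied to a deterministic cooperative LMS iteration [11]. Recursively interleaved large and small steps were analyzed for stochastic least squares in [12], at a cost of $M\prod_j\tilde O(\kappa_j^2)$ samples for spectral bands of spreads $\kappa_j$. A momentum method with a different structure has time constant $O(M\sqrt\kappa)$ [13]. To our knowledge, the dependence on the number of filters and feedbacks has not been determined.

In this work, we answer both questions for i.i.d. Gaussian regressors and $M\ge\kappa$ by

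- constructing one scenario in which $N$ stable filters and $K$ feedback cycles gain at most a factor $O(K\min\{N,\log\kappa\})$ over LMS, provided this factor is below a small multiple of $\sqrt\kappa$;
- proving this bound for all weights fixed in advance and, for long filters, for all bounded adaptive supervisors, without a separation assumption;
- designing combinations that attain the bound on noiseless data for large $\kappa$ and $K\le\kappa^{1/2-\epsilon}$.

**Notation**: Vectors and matrices are in boldface, and inequalities between them are entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural and $N_*=\min\{N,\log\kappa\}$. For a polynomial $p$, $\|p\|_r$ is the maximum of $|p|$ on the complex disk $|z|\le r$.

## II. Combinations with Coefficients Feedback

### A. The component filters and the topology

As in [5], the components and the global coefficient vector obey
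$$\mathbf w_{n,i}=\mathbf w_{n,a}+\mu_n\mathbf u_i\,[d(i)-\mathbf u_i^T\mathbf w_{n,a}],\qquad \mathbf w_i=\sum_{n}\eta_n(i)\mathbf w_{n,i},\qquad\sum_n\eta_n(i)=1,$$
with $\mathbf w_0=\mathbf 0$. The iterations $1,\dots,T$ are split into $K$ *cycles* whose lengths are fixed in advance but need not be equal. At the first iteration of a cycle, $\mathbf w_{n,a}=\mathbf w_{i-1}$. Otherwise, $\mathbf w_{n,a}=\mathbf w_{n,i-1}$. Thus $K=1$ is the parallel-independent topology, and cyclic feedback with period $L$ has $K=\lceil T/L\rceil$.

### B. The supervisor

Only the weights at the end of each cycle affect $\mathbf w_T$. A supervisor is *prescribed* if these weights are deterministic real numbers. They may have any sign or size and may be tuned to the scenario. It is *adaptive with range $B$* if they are arbitrary random variables with $|\eta_n(i)|\le B$. This includes the saturated convex and affine supervisors of [5], normalized or not.

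### C. The data model

Let $d(i)=\mathbf u_i^T\mathbf w^o+v(i)$ and $\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i$.

**A.1** (*Data*). The $\mathbf u_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$, and the eigenvalues $\lambda_k$ of $\mathbf R$ lie in $[1/\kappa,1]$. The $v(i)$ are i.i.d. $\mathcal N(0,\sigma_v^2)$ and independent of the regressors.

**A.2** (*Stable components*). $0\le\mu_n\le2/\operatorname{Tr}\mathbf R$ for all $n$.

Every mean-square stable LMS filter satisfies A.2 [1]. We work in the eigenbasis of $\mathbf R$ and call the coordinates *modes*.

Consider one cycle of length $L$ with prescribed weights and $\sigma_v=0$. Write
$$\langle\phi\rangle=\sum_n\eta_n\phi(\mu_n),\qquad f(z)=\langle(1-\mu z)^L\rangle .$$
The cycle multiplies the mean error of mode $k$ by $f(\lambda_k)$, and $f(0)=1$. By the Gaussian fourth-moment formula, it multiplies the vector of mean-square errors of the modes by
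$$\mathbf F=\sum_{n,n'}\eta_n\eta_{n'}\big[(\mathbf I-\mu_n\mathbf R)(\mathbf I-\mu_{n'}\mathbf R)+\mu_n\mu_{n'}\mathbf J\big]^L,\qquad\mathbf J=\mathbf R^2+\boldsymbol\lambda\boldsymbol\lambda^T .$$

Expand this power as a sum over paths of $L$ steps. At each step, a path either *stays* at its current mode or *jumps* from mode $l$ to mode $k$, where $k=l$ is allowed. Its contribution is
$$\Big(\prod_{\text{jumps}}J_{kl}\Big)\Big\langle\mu^{\#\text{jumps}}\prod_{\text{stays}}(1-\mu\lambda_k)\Big\rangle^2\ \ge0. \tag{1}$$
Hence, discarding paths gives a lower bound whatever the signs of the weights.

## III. Convergence Limits

**Theorem 1.** *For all $M\ge\kappa\ge16$, there exist a covariance $\mathbf R$ and a unit vector $\mathbf w^o$ with the following property. Under A.1 and A.2, suppose that*
$$KN_*\le c\sqrt\kappa\qquad\text{and}\qquad T\le c\,\frac{M\kappa}{KN_*}. \tag{2}$$

*(i) Every prescribed supervisor has $\mathbb E\|\tilde{\mathbf w}_T\|^2>1/8$.*

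*(ii) If $M\ge C\kappa(1+\kappa\sigma_v^2)^2(NB)^{4K}$, every adaptive supervisor with range $B$ has $\mathbb E\|\tilde{\mathbf w}_T\|^2>1/10$.*

*With $\log\kappa$ in place of $N_*$, part (i) holds for arbitrary real step sizes, without A.2.*

For $K=1$, Theorem 1 says that no pool of independent LMS filters with prescribed weights gains more than a factor $O(\log\kappa)$. An analysis of the mean alone would miss this. With $N>T$ distinct step sizes, $f$ can be any polynomial of degree $T$ with $f(0)=1$, so the mean error can be made small in $O(\sqrt\kappa)$ iterations. The obstruction is gradient noise, which is present even when $\sigma_v=0$.

For cyclic feedback with $CMN_*\le L\le M\kappa/N_*$, substituting $K=\lceil T/L\rceil$ shows that a 10 dB reduction requires
$$T\ge c\sqrt{M\kappa L/N_*}.$$

We prove Theorem 1 in three steps. First, convergence forces a certain polynomial to grow quickly in the complex plane (Section III-A). Second, each cycle contributes only a limited amount of this growth (Section III-B). Third, adapting the weights gains almost nothing when $M$ is large (Section III-C).

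### A. Global analysis

Let $M_0=\lfloor M/4\rfloor$, $\gamma=1+\pi/2$, and
$$z_0=\frac1\kappa,\quad\omega_0=\frac{\pi}{2\gamma},\qquad z_j=\frac{4j^2}{\kappa},\quad\omega_j=\frac{2}{\gamma(4j^2-1)}\qquad(1\le j\le\sqrt\kappa/4).$$
Note that $\sum_{j\ge0}\omega_j\le1$.

Let $\mathbf R$ have $M_0$ *slow modes* with eigenvalue $z_0$, one mode with eigenvalue $z_j$ for each $j\ge1$, and eigenvalue $1$ on the remaining modes. At least $M/2$ modes remain, so A.2 implies $\mu_n\le4/M$. For each $j\ge0$, let $\mathbf w^o$ have squared coordinate $\omega_j$ on one mode with eigenvalue $z_j$. Put the rest of its unit norm on a mode with eigenvalue $1$.

Suppose that a prescribed supervisor achieves $\mathbb E\|\tilde{\mathbf w}_T\|^2\le1/8$. Measurement noise adds an uncorrelated term to $\tilde{\mathbf w}_T$, so we may take $\sigma_v=0$.

Let $p=\prod f$, the product being over the $K$ cycles. For each cycle, let $F=\sum_{k\text{ slow}}[\mathbf F]_{kl}$, where $l$ is a slow mode. By symmetry, $F$ does not depend on $l$. Considering first the mean error and then the mean-square error in the slow modes gives
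$$p(0)=1,\qquad\sum_j\omega_jp(z_j)^2\le\frac18,\qquad\prod_{\text{cycles}}F\le\frac1{8\omega_0}\le1. \tag{3}$$

**Proposition 1.** *Let $D$ be an integer with $1\le D\le\sqrt\kappa/4$, and let $r=4D^2/\kappa$. The first two relations in (3) imply $\|p\|_{1000r}\ge8^D\|p\|_r$.*

*Proof.* See Appendix A. ∎

### B. Component filters analysis

**Proposition 2.** *Consider a cycle of length $L\le M\kappa$ in the scenario above, and let $1/\kappa\le r\le1/4004$. Under A.2,*
$$\log\|f\|_{1000r}\le\frac1{2\pi}\int_0^{2\pi}\log|f(re^{\mathrm i\varphi})|\,d\varphi+C\Big(N+\frac{Lr}M\Big). \tag{4}$$
*For arbitrary real step sizes,*
$$\log\|f\|_{1000r}\le\frac12\log F+C\Big(\log\kappa+\frac{Lr}M\Big). \tag{5}$$

*Proof of (4).* We use a power sum argument in the spirit of Turán [14]. Let $\beta=\max\{4/M,\,2N/(Lr)\}$ and $m_k=\langle(\mu/\beta)^k\rangle$, so that
$$f(z)=\sum_{k=0}^L\binom Lk(-\beta z)^km_k .$$
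For $j\le\min\{N-1,L\}$, we have $\binom Lj(\beta r/2)^j\ge1$. Cauchy's estimate therefore gives $|m_j|\le\|f\|_{r/2}$.

For general $k\le L$, interpolate $t^k$ at the nodes $\mu_n/\beta\in[0,1]$ in Newton form. The divided difference of order $j$ is at most $\binom kj$. The absolute values of the coefficients of the $j$th Newton polynomial sum to at most $2^j$. Hence $|m_k|\le3^k\|f\|_{r/2}$, and
$$\|f\|_{1000r}\le e^{\Lambda}\|f\|_{r/2},\qquad\Lambda=3000L\beta r\le C(N+Lr/M).$$

The function $\log\|f\|_{1000r}-\log|f|$ is nonnegative and superharmonic on $|z|\le r$. It is at most $\Lambda$ at some point with $|z|=r/2$. The Poisson kernel at that point is at least $1/3$, so the average of the function on $|z|=r$ is at most $3\Lambda$. This is (4).

*Proof of (5).* The idea is to follow error that leaks out of the slow modes and returns within the same cycle. Put $\lambda=1/\kappa$. In (1), the paths with no jump and those with one jump among the slow modes give
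$$|f(\lambda)|^2\le F,\qquad|f'(\lambda)|^2\le\frac{\kappa^2L}{M_0}F. \tag{6}$$

Suppose now that $L\ge2$, since otherwise $f''=0$. Fix $M_0$ modes with eigenvalue $1$. Consider the paths that jump into this set, spend $t$ steps in it, jump back to a slow mode, and stay at all other steps. The excursion has $L-1-t$ possible positions. With $\phi_t(\mu)=\mu^2(1-\mu\lambda)^{L-2-t}$, we get
$$F\ge M_0^2\lambda^2\sum_{t=0}^{L-2}(L-1-t)W_t,\qquad W_t=\sum_{k=0}^t\binom tkM_0^k\big\langle\phi_t\,\mu^k(1-\mu)^{t-k}\big\rangle^2. \tag{7}$$
Writing $1-\mu z=(1-\mu)+\mu(1-z)$ and applying Cauchy–Schwarz gives, for complex $z$,
$$\big|\langle\phi_t\,(1-\mu z)^t\rangle\big|^2\le W_t\big(1+|1-z|^2/M_0\big)^t. \tag{8}$$

Let $\tau=1001r\le1/4$, and fix $y$ with $|y-\lambda|\le\tau$. For $\theta\in[\tau,2\tau]$, set $z=\lambda+(y-\lambda)/\theta$. Then $|1-z|\le2$ and
$$1-\mu y=(1-\theta)(1-\mu\lambda)+\theta(1-\mu z).$$
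With $b_t(\theta)=\binom{L-2}t\theta^t(1-\theta)^{L-2-t}$, the binomial theorem yields
$$f''(y)=L(L-1)\sum_tb_t(\theta)\,\langle\phi_t\,(1-\mu z)^t\rangle .$$
By (8) and Cauchy–Schwarz,
$$|f''(y)|^2\le L^2(L-1)^2\Big[\sum_tb_t(\theta)(L-1-t)W_t\Big]\Big[\sum_t\frac{b_t(\theta)(1+4/M_0)^t}{L-1-t}\Big].$$

Since $\binom{L-2}t/(L-1-t)=\binom{L-1}t/(L-1)$, the second bracket is at most
$$\frac{(1+4\theta/M_0)^{L-1}}{(L-1)(1-\theta)}\le\frac{2e^{8\tau L/M_0}}{L-1}.$$
We now average over $\theta\in[\tau,2\tau]$. Using $\int_0^1b_t(\theta)\,d\theta=1/(L-1)$ and (7),
$$|f''(y)|^2\le\frac{2\kappa^2L^2}{\tau M_0^2}\,e^{8\tau L/M_0}F. \tag{9}$$

Since $L/M_0\le5\kappa$, Taylor's formula with (6) and (9) gives $|f(y)|\le\kappa^3e^{4\tau L/M_0}\sqrt F$. The disk $|y-\lambda|\le\tau$ contains the disk $|y|\le1000r$, so (5) follows. ∎

We can now prove part (i). Take an integer $1\le D\le\sqrt\kappa/127$ and $r=4D^2/\kappa$, so that both propositions apply. Sum (4) over the cycles if $N\le\log\kappa$, and sum (5) otherwise. In the latter case, use $\prod F\le1\le\|p\|_r$. Either way,
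$$\log\|p\|_{1000r}\le\log\|p\|_r+C(KN_*+Tr/M).$$
By Proposition 1, there is an absolute constant $C_1\ge1$ such that
$$D\le C_1\Big(KN_*+\frac{TD^2}{M\kappa}\Big).$$

Choose $D=\lceil2C_1KN_*\rceil$, which is admissible by (2) if $c$ is small. Then $T\ge M\kappa/(6C_1^2KN_*)$, contradicting (2) for small $c$. Using only (5) proves the last sentence of the theorem.

### C. Supervisor analysis

For $\alpha\in\{1,\dots,N\}^K$, let $\mathbf x_\alpha$ be the final error of a single LMS filter that uses step size $\mu_{\alpha_j}$ during cycle $j$. Each update is affine and the weights sum to one. Thus, for every realization,
$$\tilde{\mathbf w}_T=\sum_\alpha\pi_\alpha\mathbf x_\alpha,$$
where $\pi_\alpha$ is the product of the $K$ weights selected by $\alpha$. In particular, $|\pi_\alpha|\le B^K$.

**Proposition 3.** *Under A.1 and A.2 in the scenario above, if $T\le M\kappa$, then $\operatorname{Var}(\mathbf x_\alpha^T\mathbf x_{\alpha'})\le C\kappa(1+\kappa\sigma_v^2)^2/M$ for all $\alpha,\alpha'$.*

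*Proof.* See Appendix B. ∎

By part (i), $\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\mathbb E[\mathbf x_\alpha^T\mathbf x_{\alpha'}]>1/8$ for every value that the weights can take. Therefore,
$$\mathbb E\|\tilde{\mathbf w}_T\|^2\ge\frac18-B^{2K}\sum_{\alpha,\alpha'}\sqrt{\operatorname{Var}(\mathbf x_\alpha^T\mathbf x_{\alpha'})}.$$
The sum has $N^{2K}$ terms. For $M$ as in part (ii), the subtracted quantity is at most $1/50$. This completes the proof of Theorem 1.

## IV. Attaining the Limits

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Let $\kappa\ge C_\epsilon$, $M\ge1$, $N\ge2$, and $1\le K\le\kappa^{1/2-\epsilon}$. There is a combination with at most $N$ filters, step sizes in $[0,1/(8M)]$, at most $K$ cycles of equal length, a prescribed supervisor, and*
$$T\le C_\epsilon\frac{M\kappa}{KN_*},$$
*such that $\mathbb E\|\tilde{\mathbf w}_T\|^2\le0.09\,\|\mathbf w^o\|^2$ for every $\mathbf w^o$ and every $\mathbf R$ satisfying A.1, provided $\sigma_v=0$.*

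Theorems 1 and 2 together give the law stated in the abstract. The design needs only $M$ and the bounds on the eigenvalues. One of its step sizes is zero. By continuity, it can be made positive while keeping the 10 dB reduction. Repeating the design gives geometric convergence, and measurement noise adds a floor proportional to $\sigma_v^2$. The error is controlled only at the end of each repetition.

Negative weights are essential here. In the scenario of Theorem 1, prescribed convex weights give $p(1/\kappa)\ge(1-4/(M\kappa))^T$. They therefore need $T\ge cM\kappa$ for every $N$ and $K$.

The proof obtains the factor $N_*$ within each cycle (Section IV-A) and the factor $K$ by varying the weights between cycles (Section IV-B). Section IV-C puts the two together.

### A. Component filters design

For $\mathbf g\in(0,1]^M$ and $\nu>0$, define
$$\mathbf B_h=\operatorname{diag}\big((1-hg_k)^2\big)+\frac{\nu h^2}M\mathbf g\mathbf g^T .$$
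This matrix describes a gradient step of size $h$ on eigenvalues $g_k$, with relative noise level $\nu$. One cycle can emulate such a step.

**Proposition 4.** *Let $\sigma_v=0$, $N\ge2$, and $\nu=12000\cdot64^NM/L\le1$. Put $X_k=NL\lambda_k/(8M)$ and use the step sizes $\mu_n=n/(8MN)$, $n=0,\dots,N-1$. There are numbers $g_k$ with*
$$\min\{1,X_k\}/80\le g_k\le1$$
*and, for each real $h$, weights independent of $\mathbf R$ for which $\mathbf F\le\mathbf B_h$. Moreover, $|1-2g_k|\le0.29$ whenever $X_k\ge16$.*

*Proof.* See Appendix C. ∎

### B. Supervisor design

The values of $h$ must accelerate convergence without amplifying the noise too much. We combine the ordering of Chebyshev roots from [9], [10] with recursive interleaving as in [12]. The important feature below is that the tolerated noise level is a fixed power of $s$, although the schedule has more than $s^m$ steps.

**Proposition 5.** *Let $m\ge1$ be an integer and $s\ge\max\{16,m2^m\}$ a power of two. Let $\Gamma=2s^2$ and $\nu\le s^{-1500}$. There is a sequence of $(4s+1)^m-1$ values of $h$, depending only on $s$ and $m$, such that the ordered product of the $\mathbf B_h$ has all column sums at most $0.09$ whenever $2\Gamma^{-m}\le g_k\le1$ for all $k$.*

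*Proof.* See Appendix D. ∎

### C. Global design

Use $N_0=\min\{N,\lfloor(\epsilon/5)\log\kappa\rfloor\}$ filters in Proposition 4. For large $\kappa$, we have $N_0\ge2$ and $N_0\ge\epsilon N_*/10$. Set $m=\lceil750/\epsilon\rceil$.

Suppose first that some $s$ admissible in Proposition 5 satisfies $(4s+1)^m\le K$, and take the largest one. Then $81^{-m}K^2\le\Gamma^m\le K^2$. Choose
$$L=\Big\lceil\frac{1280M\kappa}{N_0\Gamma^m}\Big\rceil .$$
This gives $X_k\ge160\Gamma^{-m}$ and $L\ge M\kappa^{2\epsilon}/N_0$. For large $\kappa$,
$$\nu\le12000\cdot64^{N_0}N_0\,\kappa^{-2\epsilon}\le\kappa^{-\epsilon}\le s^{-1500},$$
where the last inequality uses $s\le\kappa^{1/(2m)}$. Proposition 4 gives $g_k\ge2\Gamma^{-m}$. Proposition 5 then gives the required reduction in $T\le KL\le C_\epsilon M\kappa/(KN_*)$ iterations.

If no such $s$ exists, then $K$ is bounded in terms of $\epsilon$. Use a single cycle with $L=\lceil128M\kappa/N_0\rceil$ and $h=2$. All $X_k$ are at least 16, so the column sums of $\mathbf B_2$ are at most $0.29^2+4\nu\le0.09$ for large $\kappa$. This completes the proof of Theorem 2.

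## V. Conclusion

For noiseless i.i.d. Gaussian data, prescribed weights, $M\ge\kappa$ large, and $K\le\kappa^{1/2-\epsilon}$, a combination of $N\ge2$ stable LMS filters improves the worst-case convergence time of LMS by a factor of order exactly $K\min\{N,\log\kappa\}$. Gradient noise limits the value of additional filters, whereas feedback provides a polynomial gain that no independent pool can reproduce.

The constants in the construction are very large, so it establishes sharpness and is not a practical design. It remains open whether a simple adaptive supervisor can attain these rates. The analysis also does not cover tapped delay line inputs or cycles shorter than the filter length.

## Appendix A: Proof of Proposition 1

Interpolating at squares follows the dual polynomial construction of [15]. Let $\ell_0,\dots,\ell_D$ be the Lagrange basis for the nodes $z_0,\dots,z_D$. Wallis' product and a direct computation give
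$$|\ell_0(0)|=\prod_{j=1}^D\frac{4j^2}{4j^2-1}\le\gamma\omega_0,\qquad|\ell_j(0)|=\frac{2}{4j^2-1}\,\frac{D!^2}{(D-j)!\,(D+j)!}\le\gamma\omega_j .$$
For $|z|\le r=z_D$,
$$\frac{|\ell_j(z)|}{|\ell_j(0)|}\le\prod_{k=0}^D\frac{2r}{z_k}\le8D^2(2e^2)^D\le120^D .$$

Let $Q$ be the Taylor polynomial of $p$ of degree $D$ at the origin. Put $t=\|p-Q\|_r$ and $S=\sum_j|\ell_j(0)||Q(z_j)|$. By (3) and Cauchy–Schwarz,
$$1=Q(0)\le S\le\gamma/\sqrt8+\gamma t\le0.91+\gamma t .$$
Thus $\gamma t\ge0.09$, and so $S\le29t$. It follows that
$$\|p\|_r\le120^DS+t\le30\cdot120^D\,t.$$
Cauchy's estimate gives $t\le1000^{-D}\|p\|_{1000r}/999$, which proves the claim. ∎

## Appendix B: Proof of Proposition 3

Each trajectory satisfies $\mathbf x_i=\mathbf x-\mu e\mathbf u$, where $\mathbf x=\mathbf x_{i-1}$, $\mathbf u=\mathbf u_i$, and $e=\mathbf u^T\mathbf x+v(i)$. Put $Y_i=\|\mathbf x_i\|^2+\kappa\sigma_v^2$. Its increment is $-2\mu e\,\mathbf u^T\mathbf x+\mu^2e^2\|\mathbf u\|^2$.

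Since $\mu\operatorname{Tr}\mathbf R\le2$ and $M\ge\kappa$, the conditional mean of this increment is at most
$$2\mu^2\|\mathbf x\|^2+\mu^2M\sigma_v^2\le CY_{i-1}/(M\kappa).$$
Gaussian moment bounds show that its conditional second moment is at most $CY_{i-1}^2/M^2$. Hence $\mathbb EY_i^2\le(1+C/(M\kappa))\,\mathbb EY_{i-1}^2$, and
$$\mathbb EY_i^2\le C(1+\kappa\sigma_v^2)^2,\qquad i\le T.$$

Mark the second trajectory with primes. Given the data up to time $i$, the expectation of $\mathbf x_T^T\mathbf x_T'$ equals $\mathbf x_i^T\mathbf Q_i\mathbf x_i'$ plus a constant. The matrix $\mathbf Q_i$ is deterministic and does not depend on $\sigma_v$. The preceding estimate, applied with $\sigma_v=0$ from time $i$ and arbitrary unit starting vectors, gives $\|\mathbf Q_i\|\le C$.

The $i$th increment of the Doob martingale is the conditionally centered version of
$$-\mu e\,\mathbf u^T\mathbf Q_i\mathbf x'-\mu'e'\,\mathbf x^T\mathbf Q_i\mathbf u+\mu\mu'ee'\,\mathbf u^T\mathbf Q_i\mathbf u .$$
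Its second moment is at most $C\,\mathbb E[Y_{i-1}Y'_{i-1}]/M^2$. Summing over $i\le T\le M\kappa$ proves the claim. ∎

## Appendix C: Proof of Proposition 4

*One filter.* Let $0<\mu\le1/(8M)$, and let the initial error have mean-square coordinates $P_k$. The error obeys
$$\mathbf x_{t+1}=(\mathbf I-\mu\mathbf R)\mathbf x_t-\mu(\mathbf u\mathbf u^T-\mathbf R)\mathbf x_t .$$
The last term is a martingale difference. Its $k$th coordinate has variance at most $2\mu^2\lambda_k\zeta_t$, where $\zeta_t=\mathbb E\,\mathbf x_t^T\mathbf R\mathbf x_t$. With $\rho_k=(1-\mu\lambda_k)^2$, the $k$th coordinate of $\mathbf x_t-(\mathbf I-\mu\mathbf R)^t\mathbf x_0$ therefore has variance
$$V_k(t)\le2\mu^2\lambda_k\sum_{j<t}\rho_k^j\,\zeta_{t-1-j}. \tag{10}$$
Consequently,
$$\zeta_t\le Z_t+\sum_{j<t}H_j\zeta_{t-1-j},\qquad Z_t=\sum_l\lambda_l\rho_l^tP_l,\qquad H_j=2\mu^2\sum_k\lambda_k^2\rho_k^j .$$
Both $Z_t$ and $H_j$ are nonincreasing, and $\sum_jH_j\le2\mu\operatorname{Tr}\mathbf R\le1/4$.

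Let $\chi_k=\min\{1,\mu\lambda_kL\}$. Then $\sum_{j<L}\rho_k^j\le\chi_k/(\mu\lambda_k)$, so
$$Z:=\sum_{t<L}Z_t\le\frac1\mu\sum_l\chi_lP_l.$$
Set $S=\sum_{t<L}\zeta_t$ and $A=\max_{t<L}(t+1)\zeta_t$. Summing the recursion gives $S\le4Z/3$. Multiplying it by $t+1=(j+1)+(t-j)$ and using monotonicity gives $A\le Z+S/4+A/4$, so $A\le16Z/9$. The same splitting in (10) yields
$$V_k(L)\le\frac{2\mu\chi_k(S+A)}{L}\le\frac7L\,\chi_k\sum_l\chi_lP_l. \tag{11}$$
The final bound also holds trivially for $\mu=0$.

*The weights.* Define the Fejér polynomial
$$Q(y)=\sum_{n=0}^{N-1}q_ny^n=\frac{\sin^2N\varphi}{N^2\sin^2\varphi},\qquad y=\cos^2\varphi,\quad 0\le\varphi\le\pi/2.$$
It satisfies $Q(1)=1$ and $0\le Q\le1$ on $[0,1]$. Its roots lie in $[0,1]$ and its leading coefficient is $4^{N-1}/N^2$, so $\sum_n|q_n|\le8^N$.

If $N\varphi>\pi/2$, then $Q\le1/2$. Otherwise,
$$1-Q=\frac2{N^2}\sum_{0\le j,k<N}\sin^2\big((j-k)\varphi\big)\ge\frac{N^2(1-y)}{10}.$$
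For $y=e^{-X/N^2}$, we have $N^2(1-y)\ge4(1-e^{-X/4})$. Hence $1-Q(y)\ge\min\{1,X\}/20$ for all $X\ge0$, and $Q(y)\le0.26$ for $X\ge16$.

Define $2g_k=1-\sum_nq_n(1-\mu_n\lambda_k)^L$. The inequality $0\le e^{-Lt}-(1-t)^L\le Lt^2e^{-Lt}$ on $[0,1]$ gives
$$\big|1-2g_k-Q(e^{-X_k/N^2})\big|\le\frac{8^N}L\min\{1,X_k\}\le\frac{\min\{1,X_k\}}{40}.$$
This proves the claims about $g_k$.

Give filter $n$ the weight $hq_n/2$, and add $1-h/2$ to the weight of filter $0$. The weights sum to one and $f(\lambda_k)=1-hg_k$. For each filter, $\chi_k\le\min\{1,X_k\}\le80g_k$. By Minkowski's inequality and (11), the fluctuation of mode $k$ about its conditional mean has variance at most
$$\frac{h^2}4\cdot64^N\cdot\frac7L\cdot80^2\,g_k\sum_lg_lP_l\le\frac{\nu h^2}Mg_k\sum_lg_lP_l .$$
Thus $\mathbf F\le\mathbf B_h$. ∎

## Appendix D: Proof of Proposition 5

Let $\psi(x)=\min\{1,1/x\}$, $a(x)=\min\{x,1/x\}$, and $b=4s$.

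*Step 1: The polynomial for one level.* With $\mathcal T_n$ denoting the Chebyshev polynomials, define
$$q(x)=(1-x)\prod_{i=0}^{\log_2s-1}\mathcal T_{2^i}(1-2x).$$
It has degree $s$, satisfies $q(0)=1$, and has all its roots in $[s^{-2},1]$. For $x=\sin^2(\varphi/2)$,
$$q(x)=\frac{\cos(\varphi/2)\sin s\varphi}{2s\sin(\varphi/2)}.$$
Thus $q(x)^2\le\psi(4s^2x)$ on $[0,1]$. For $x\ge1$, the leading coefficient gives $|q(x)|\le(4x)^s/(4s)$. Together, these imply
$$q(x/2)^2\,\psi(x)^{4s+1}\le\psi(\Gamma x),\qquad x>0. \tag{12}$$

*Step 2: Ordering its roots.* Put $P_{l,\varphi}=(\mathcal T_{2^l}-\cos\varphi)/(1-\cos\varphi)$. The identity
$$P_{l,\varphi}=P_{l-1,\varphi/2}\,P_{l-1,\pi-\varphi/2}$$
arranges the linear factors of $\mathcal T_{2^i}=P_{i,\pi/2}$ as the leaves of a binary tree. On $[-1,1]$, a node has maximum modulus $\max\{1,\cot^2(\varphi/2)\}$.

Follow any path from the root to a leaf. When it moves from $\varphi$ to $\varphi/2$, the sibling has modulus at most 1. When it moves to $\pi-\varphi/2$ after exactly $t$ consecutive halvings, we have $\varphi\ge2^{-t}\pi/2$. The sibling then has modulus at most $16/\varphi^2\le8^{t+1}$. Any product of siblings along the path is therefore at most $8^i\le s^3$.

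List the roots $\xi_1,\dots,\xi_b$ of $q^4$ factor by factor, reading each tree from left to right. A run of consecutive linear factors consists of whole factors of $q^4$, each bounded by 1, and of siblings along at most two paths. Its product is thus at most $s^6$ on $[0,1]$. Chebyshev's growth bound outside this interval then shows that any $t$ consecutive roots satisfy
$$\prod\Big(1-\frac x{2\xi}\Big)^2\le s^{12}\psi(x)^{-4t}. \tag{13}$$
If $t\ge1$, bounding one factor separately by $s^4\psi(x)^{-2}$ also gives
$$\prod\Big(1-\frac x{2\xi}\Big)^2\le s^{16}\psi(x)^{2-4t}. \tag{14}$$

*Step 3: The schedule.* Let $\mathcal S_0$ be empty and set
$$\mathcal S_{j+1}=(\mathcal S_j,h_1,\mathcal S_j,\dots,h_b,\mathcal S_j),\qquad h_i=\frac{\Gamma^j}{2\xi_i}.$$
The length of $\mathcal S_m$ is $(b+1)^m-1$.

Write $\mathbf B_h=\mathbf D_h+\mathbf G_h$ for the diagonal and rank-one terms in its definition. The product of the $\mathbf B_h$ along $\mathcal S_j$ is $\boldsymbol\Delta_j+\mathbf E_j$, where $\boldsymbol\Delta_j$ is the product of the $\mathbf D_h$ and $\mathbf E_j\ge0$. At level $j$, let $x_k=\Gamma^jg_k$ and $\mathbf a_j=(a(x_k))_k$. By (12) and induction,
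$$\boldsymbol\Delta_j\le\operatorname{diag}\big(\psi(x_k)^4\big).$$
We will show by strong induction that, with $\theta=s^{-700}$,
$$\mathbf E_j\le\frac\theta M\mathbf a_j\mathbf a_j^T,\qquad j\le m. \tag{15}$$
At level $m$, all $x_k\ge2$. The column sums are then at most $1/16+\theta\le0.09$, as required.

*Step 4: Expanding one level.* We have $\mathbf E_0=\mathbf 0$. Assume (15) up to level $j$. Expand the product for $\mathcal S_{j+1}$, which has $2b+1\le s^2$ factors. Each contributes either its diagonal part or its *noise part*. A noise part is either $\mathbf E_j$ or
$$\mathbf G_h\le\nu s^4\mathbf x\mathbf x^T/M\le\theta^2\mathbf x\mathbf x^T/M.$$

Between two successive noise parts lies a diagonal stretch containing some number $t$ of factors $\mathbf D_h$. By (13) and (14), it is bounded as follows.

| Adjacent noise parts | Number of factors $\boldsymbol\Delta_j$ | Bound on the stretch |
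|---|---|---|
| $\mathbf E$ and $\mathbf E$ | $t-1$ | $s^{16}\psi^{-2}$ |
| $\mathbf E$ and $\mathbf G$ | $t$ | $s^{12}$ |
| $\mathbf G$ and $\mathbf G$ | $t+1$ | $s^{12}\psi^4$ |

The functions $a^2\psi^{-2}$, $ax$, and $x^2\psi^4$ are at most 1. Each inner product between successive rank-one bounds, divided by $M$, is therefore at most $s^{16}$.

An end stretch is at most $s^{12}$ next to an $\mathbf E$ and at most $s^{12}\psi^4$ next to a $\mathbf G$. Since $x\psi^4\le a$, each end vector is at most $s^{12}\mathbf a_j$.

A term with $i$ noise parts is thus at most $s^{8+16i}\theta^i\,\mathbf a_j\mathbf a_j^T/M$, with an extra factor $\theta$ for each $\mathbf G$. There are at most $s^{2i}$ such terms. Summing all terms other than those with a single $\mathbf E_j$ as their only noise part, we obtain
$$[\mathbf E_{j+1}]_{kl}\le\Big(\sum_{i=0}^bU_i(x_k)V_i(x_l)\Big)[\mathbf E_j]_{kl}+\frac{s^{45}\theta^2}Ma(x_k)a(x_l).$$
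Here $U_i$ and $V_i$ are the end stretches on either side of that single $\mathbf E_j$. They are at most $s^{12}$. Apart from the empty stretches $U_b=V_0=1$, they are also at most $s^{16}\psi^2$, by (14).

*Step 5: Closing the induction.* Fix $k,l$ and put $e_j=M[\mathbf E_j]_{kl}/(a(x_k)a(x_l))$. Since $a(x)/a(\Gamma x)\le\Gamma$ and $\Gamma^2\le s^5$,
$$e_{j+1}\le\varrho_je_j+s^{50}\theta^2,\qquad\varrho_j=\frac{a(x_k)a(x_l)}{a(\Gamma x_k)a(\Gamma x_l)}\sum_iU_iV_i\le s^{31}.$$

Call a mode *low* at level $j$ if $x\le1/\Gamma$, and *high* if $x\ge\Gamma^9$. For a low mode, every stretch is at most 1 and $a(x)/a(\Gamma x)=1/\Gamma$. For a high mode, every nonempty end stretch is at most $s^{-20}$ and $a(x)/a(\Gamma x)=\Gamma$. Hence:

- if both modes are low, $\varrho_j\le(b+1)/\Gamma^2\le1$;
- if one is low and the other high, $\varrho_j\le1+bs^{-20}\le2$;
- if both are high, $\varrho_j\le\Gamma^2(b+1)s^{-20}\le1$.

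Each mode is neither low nor high at no more than 10 levels. Every product of consecutive $\varrho_j$ is therefore at most $2^ms^{620}$. Since $e_0=0$,
$$e_{j+1}\le m2^ms^{670}\theta^2\le\theta.$$
This proves (15). ∎
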